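# Feedback Supervisors for an Intersection Shared by Many Controlled and Many Uncontrolled Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor for collision avoidance should override drivers only when safety could otherwise not be guaranteed. In the presence of uncontrolled vehicles, scheduling-based supervisors test this requirement against open-loop inputs, although a supervisor can observe those vehicles and react. We study the feedback problem for $M$ controlled and $N$ uncontrolled vehicles at a single conflict area, assuming that the vehicles of each class share one range of positive speeds. We introduce *contingent schedules*, whose existence is decided in $O(MN^2)$ operations after sorting. For first-order vehicles, a contingent schedule yields a safe feedback strategy. If none exists, the uncontrolled vehicles can force a collision in an intersection lengthened by a factor that is bounded in terms of the two speed ranges alone. The factor is 1 if $M=1$, if $N\le1$, or if the ratio of maximum to minimum speed is at least as large for uncontrolled as for controlled vehicles. When that ratio is smaller, the open-loop test admits no such factor, and $N$ arbitrarily placed uncontrolled vehicles cost exactly $\varphi(N)$ units of schedule slack for every $M$, where $\varphi$ is explicit and grows as a superlinear power. For second-order vehicles with bounded disturbances and measurement errors, we obtain a polynomial-time, non-blocking supervisor that overrides only when no sampled-data controller could protect an enlarged intersection. The enlargement is bounded independently of the number of vehicles and of their distances.

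## 1 Introduction

Vehicles that automation can override will share the road for a long time with vehicles that it cannot. At an intersection, the ideal safeguard for such traffic is a supervisor that leaves drivers alone inside the maximal robust controlled invariant set and intervenes only to keep them there. This set is the winning region of a differential game whose dimension grows with the number of vehicles, and computing it is the main difficulty.

One line of work avoids the high-dimensional computation through scheduling. Colombo and Del Vecchio (2012, 2015) did so when all vehicles are controlled. They showed that verification is NP-hard for general dynamics and gave polynomial-time approximations. Bruni et al. (2013) added disturbances and noise, Ahn et al. (2014) added uncontrolled vehicles, and Ahn and Del Vecchio (2018) treated several conflict areas. The starting point of this paper is Ahn et al. (2016), where uncontrolled vehicles, disturbances and noise are combined in an Inserted Idle-Time (IIT) scheduling problem. That problem asks for *one input signal* that is safe against every behavior of the uncontrolled vehicles, so each of them blocks all the times at which it might cross. Both the least restrictiveness and the approximation bound proved there refer to this open-loop question. Repeating the test at each step does not change the question, because an override occurs whenever no such signal exists.

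Another line of work treats feedback, but its exact methods do not scale. For two order-preserving vehicles, the feedback capture set can be obtained from open-loop computations (Hafner and Del Vecchio, 2011; Verma and Del Vecchio, 2012). For more vehicles, one can use finite abstractions (Dallal et al., 2017) or fast grid methods for monotone systems (Sonmez et al., 2026), whose state spaces grow exponentially with the dimension. The case of one controlled vehicle resembles a fixed-duration pursuit game. Such games have been solved with two pursuers (Pashkov and Terekhov, 1987; Ganebny et al., 2012) and, under additional hypotheses, with many (Ibragimov, 2005). To our knowledge, no polynomial-time supervisor for many controlled and many uncontrolled vehicles has had a guarantee relative to the best feedback controller.

In this paper we give such a supervisor, for one conflict area and one speed range per class. A *contingent schedule* assigns to each controlled vehicle an interval of entry times and a group of uncontrolled vehicles whose order relative to it is still undecided. The decisions are made later by bisection, and neighboring controlled vehicles share the time reserved for them. Let $\rho$ and $\sigma$ be the ratios of maximum to minimum speed of the controlled and the uncontrolled vehicles. The first three results below concern first-order vehicles.

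1. A contingent schedule guarantees safety (Theorem 1). If there is none, a collision can be forced in an intersection lengthened by a factor $K$, bounded in terms of $\rho$ and $\sigma$ (Theorem 4). We have $K=1$ if $M=1$, $N\le 1$ or $\sigma\ge\rho$.
2. The open-loop test solves the feedback problem for all $M$ and $N$ exactly when $\sigma\ge\rho$. When $\sigma<\rho$, no inflation factor bounds its conservatism (Corollary 1).
3. When $\sigma<\rho$, approaching controlled vehicles are safe against every placement of $N$ uncontrolled vehicles if and only if their own schedule has slack $\varphi(N)$ (Theorem 3). Here $\varphi(N)$ is of order $N^{1+1/\theta}$ for an explicit $\theta>0$, and it does not depend on $M$.
4. The first result extends to second-order vehicles with bounded disturbances and noise, at the cost of a fixed additional margin (Theorem 5).

Several ingredients come from elsewhere. The distinction between open-loop and feedback schedules is that between strong and dynamic controllability of temporal networks (Vidal and Fargier, 1999); with general disjunctive constraints, the latter is PSPACE-complete (Bhargava and Williams, 2019). Play by nested intervals recalls the game of Schmidt (1966), and our traps are adversarial analogues of the forbidden regions of Garey et al. (1981). The recurrence for $\varphi$ is of the type analyzed by Fredman and Knuth (1974). Inflating the bad set follows the scheduling papers above, and tracking a simpler model with bounded error is a standard device (Girard and Pappas, 2009).

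Section 2 defines the models and Section 3 states the problems. Section 4 contains the scheduling problem and exact results, and Section 5 contains the general approximation bound and the supervisor. Section 6 gives an example. All lemmas are proved in the Appendix.

## 2 System Definition

### 2.1 Intersection model

There are $M$ controlled and $N$ uncontrolled vehicles, each on its own path. The paths meet in one conflict area, which occupies the interval $(0,\ell)$ of each path. For an interval $(\alpha,\beta)$, the *bad set* $B(\alpha,\beta)$ consists of the configurations in which two vehicles, at least one of them controlled, have positions in $(\alpha,\beta)$. A *collision* is a visit to $B(0,\ell)$, unless another interval is specified.

As in the verification problem of Ahn et al. (2016), the uncontrolled vehicles may use any admissible inputs, and collisions among them are not counted.

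### 2.2 Vehicle model

In the **kinematic model**, the state consists of the positions, and the input is the speed:
$$
\dot y_j\in[a,b]\quad\text{(controlled)},\qquad \dot y_\gamma\in[\bar a,\bar b]\quad\text{(uncontrolled)},
$$
where $0<a<b$ and $0<\bar a<\bar b$. We write
$$
\rho=b/a,\qquad \sigma=\bar b/\bar a,\qquad p=\ell/b,\qquad q=\ell/\bar a .
$$
This model is used until Section 5.2.

In the **dynamic model**, vehicle $i$ obeys
$$
\dot y_i=v_i+d_{y,i},\qquad \dot v_i=F_i(v_i,u_i,d_{v,i}).
$$
The speed $v_i$ saturates at $v_{i,\min}$ and $v_{i,\max}$. The input $u_i$ and the disturbances $d_{y,i},d_{v,i}$ range over compact intervals, and they determine a unique trajectory. The supervisor can override $u_i$ only for controlled vehicles. The functions $F_i$ may be nonlinear and may differ between vehicles.

**Assumption 1.** There is a time $t_a$ such that, for every vehicle and every disturbance, holding $u_{i,\max}$ brings $v_i$ to $v_{i,\max}$ within time $t_a$ and keeps it there. The same holds for $u_{i,\min}$ and $v_{i,\min}$.

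**Assumption 2.** There are $0<a<b$ and $0<\bar a<\bar b$ such that
$$
\begin{aligned}
[v_{j,\min}+d_{y,j,\max},\;v_{j,\max}+d_{y,j,\min}]&=[a,b]&&\text{for all controlled }j,\\
[v_{\gamma,\min}+d_{y,\gamma,\min},\;v_{\gamma,\max}+d_{y,\gamma,\max}]&=[\bar a,\bar b]&&\text{for all uncontrolled }\gamma .
\end{aligned}
$$

**Assumption 3.** All positions are measured at the times $k\tau$ with error at most $\delta$.

### 2.3 Windows and threats

Vehicles with position at least $\ell$ at time 0 are discarded. The *entry time* of a vehicle is the time at which its position is 0. It is denoted by $T_j$ for controlled and by $S_\gamma$ for uncontrolled vehicles. A vehicle with initial position $y\in[0,\ell)$ receives the nominal entry time $-y/b$ if it is controlled and $-y/\bar a$ otherwise. Safety will be expressed by the conditions
$$
|T_i-T_j|\ge p\quad(i\neq j),\qquad T_j\notin(S_\gamma-p,\;S_\gamma+q). \tag{1}
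$$

The *window* of a vehicle at time $t$ is the set of entry times compatible with its motion up to $t$. It is a single point once the vehicle has entered. For a controlled vehicle it has the form $[R,\Psi_t(R)]$, where
$$
\Psi_t(R)=R+(\rho-1)(R-t)^+ .
$$
The *threat* of an uncontrolled vehicle is the union of the intervals $(S-p,S+q)$ over all $S$ in its window. It has the form $(L,\Theta_t(L))$, where
$$
\Theta_t(L)=L+p+q+(\sigma-1)(L+p-t)^+ .
$$
Both maps are continuous increasing bijections of $\mathbb R$.

**Lemma 1.**

(a) *If the controlled vehicles cross at speed $b$ and (1) holds, there is no collision. If the uncontrolled vehicles cross at speed $\bar a$ and (1) fails for a pair of vehicles, that pair collides.*

(b) *Let $t\le t'$. The windows that a controlled vehicle can have at time $t'$ are exactly the intervals $[R',\Psi_{t'}(R')]$ contained in its window at time $t$. The threats that an uncontrolled vehicle can have at time $t'$ are exactly the intervals $(L',\Theta_{t'}(L'))$ contained in its threat at time $t$. Each is attained by a constant speed up to entry.*

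(c) *The $k$-th largest position within a class is an admissible trajectory of that class, and its entry time is the $k$-th smallest. The endpoints of the windows and threats of these trajectories are nondecreasing in $k$.*

We number each class from the most advanced vehicle to the least advanced. At time 0, the controlled vehicles have windows $[R_j,D_j]$, and the uncontrolled vehicles have threats $(L_\gamma,U_\gamma)$. We set $U_\gamma=-\infty$ for $\gamma\le0$ and $L_{N+1}=+\infty$.

## 3 Problem Statement

A *strategy* of the controlled vehicles maps uncontrolled trajectories to controlled trajectories, in such a way that the controlled motion up to time $t$ depends only on the uncontrolled motion up to time $t$. A state is *safe* if some strategy prevents all collisions. The safe states form the maximal robust controlled invariant set outside the bad set. A state is *open-loop safe* if a strategy that ignores its argument suffices.

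For the uncontrolled vehicles we use *sampled strategies*. Such a strategy has a period $h$, a negative power of 2. It chooses the motion on $[rh,(r+1)h]$ from the controlled motion up to time $rh$, and it makes each uncontrolled vehicle cross at speed $\bar a$ after entry. Sampled strategies for disjoint groups of vehicles can be combined by taking the smallest period.

The uncontrolled vehicles *force* an event if they have a sampled strategy under which it occurs against all controlled trajectories. A strategy and a sampled strategy determine a play, constructed period by period. Hence a state from which a collision can be forced is not safe.

**Problem 1 (Supervisor design).** For the dynamic model, design a supervisor that prevents all collisions and is non-blocking, meaning that it has an output at every step if it has one initially. It should override drivers only when no sampled-data controller can guarantee avoidance of a fixed inflated bad set.

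A sampled-data controller here may have any sampling period and may know the full state exactly at its sampling instants. The design rests on the following problem.

**Problem 2 (Feedback verification).** For the kinematic model, determine whether a given state is safe.

## 4 Exact solutions

### 4.1 Contingent scheduling problem

We first define the length of time that must be reserved for $m$ undecided uncontrolled vehicles.

**Definition 1.** Let $\varphi(m)=0$ for integers $m\le0$. If $\sigma\ge\rho$, let $\varphi(m)=\infty$ for $m\ge1$. If $\sigma<\rho$, put $\lambda=(\rho-1)/(\rho-\sigma)>1$ and, for $m\ge1$,
$$
\varphi(m)=\lambda\min_{\substack{m_1,m_2\ge0\\ m_1+m_2=m-1}}\big[\sigma\varphi(m_1)+\varphi(m_2)+\sigma p+q\big]. \tag{2}
$$

Notice that $\varphi$ is proportional to $\ell$.

**Lemma 2.** *Let $\sigma<\rho$, $w_m=\varphi(m)-\varphi(m-1)$ and $\Gamma=\lambda(\sigma+1)$. Let $\theta>0$ solve $\lambda^{-\theta}+(\lambda\sigma)^{-\theta}=1$.*

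(a) *$0<w_1\le w_2\le\cdots$, so $\varphi$ is convex on $\mathbb Z$.*

(b) *$w_1(m+1)^{1/\theta}/(\lambda\sigma)\le w_m\le w_1(m+1)^{1/\theta}$ for $m\ge1$. Thus $\varphi(m)$ is of order $m^{1+1/\theta}$.*

(c) *$\varphi(2m)\le\Gamma\varphi(m)$, and $\varphi(4m+2)-\varphi(2m)\le\Gamma(\Gamma-1)\varphi(m+1)$, for $m\ge0$.*

The next lemma explains the recurrence. When a window has length $\varphi(m)$, a single threat must leave room either on its left for $m_1$ undecided vehicles or on its right for $m_2$.

**Lemma 3.** *Let $m_1,m_2\ge0$ have finite $\varphi(m_1)$ and $\varphi(m_2)$, and let $m=m_1+m_2+1$.*

(a) *If $Y\le\Psi_t(X)$ and $Y-X<\varphi(m)$, then $Y-\varphi(m_2)<\Theta_t(X+\varphi(m_1))$.*

(b) *If $Y=\Psi_t(X)$, $Y-X=\varphi(m)$, and $(m_1,m_2)$ attains the minimum in (2), then $Y-\varphi(m_2)=\Theta_t(X+\varphi(m_1))$.*

**Problem 3 (Contingent scheduling).** Determine whether there are integers $0\le s_j\le e_j\le N$ and real intervals $[X_j,Y_j]$ of length $\varphi(e_j-s_j)$, for $j=1,\dots,M$, such that the sequences $(s_j)$ and $(e_j)$ are nondecreasing and
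$$
R_j\le X_j,\qquad Y_j\le D_j, \tag{3}
$$
$$
U_{s_j}\le X_j,\qquad Y_j\le L_{e_j+1}, \tag{4}
$$
$$
Y_j+p\le X_{j+1}+\varphi(e_j-s_{j+1})\qquad(j<M). \tag{5}
$$

A solution is a *contingent schedule*. Vehicle $j$ will enter during $[X_j,Y_j]$, after the first $s_j$ uncontrolled vehicles and before all those ranked later than $e_j$. Condition (5) lets consecutive intervals overlap to the extent that their undecided groups overlap. Schedules with $s_j=e_j$ for all $j$ are the IIT schedules of the kinematic model, taken in order of position.

Condition (5) has the two equivalent forms
$$
X_{j+1}-X_j\ge p+\varphi(e_j-s_j)-\varphi(e_j-s_{j+1}), \tag{6}
$$
$$
Y_{j+1}-Y_j\ge p+\varphi(e_{j+1}-s_{j+1})-\varphi(e_j-s_{j+1}). \tag{7}
$$
In particular, it makes both $(X_j)$ and $(Y_j)$ increasing, with gaps of at least $p$.

**Theorem 1.** *In the kinematic model, a state that has a contingent schedule is safe.*

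*Proof.* The controlled vehicles treat the $k$-th largest uncontrolled position as vehicle $k$. By Lemma 1, the resulting threats stay ordered and shrink with time. We maintain a contingent schedule for the current windows and threats. Since threats shrink, (4) persists.

Define the *decision time* of vehicle $j$ by $t_j=X_j-(Y_j-X_j)/(\rho-1)$, so that $Y_j=\Psi_{t_j}(X_j)$. If the vehicle has not entered, (3) implies that $t_j$ is not in the past. By Lemma 1(b), a constant speed makes its window equal to $[X_j,Y_j]$ at time $t_j$. The vehicle uses this speed, and (3) persists until $t_j$. If $s_j=e_j$, this means entering at time $X_j$. Every controlled vehicle crosses at speed $b$ after entry.

Consider the earliest decision time $t=t_j$ of a vehicle with $m=e_j-s_j\ge1$. This can occur only if $\sigma<\rho$. Let $(m_1,m_2)$ attain the minimum in (2), let $k=s_j+m_1+1$, and observe the current threat $(L_k,U_k)$. There are two cases.

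*Case 1: $L_k\ge X_j+\varphi(m_1)$.* For every $i\le j$, replace $e_i$ by $\min\{e_i,k-1\}$, keep $s_i$ and $X_i$, and shorten the interval accordingly. We have $s_i\le s_j\le k-1$, so the new indices are admissible and still nondecreasing. By convexity, the right side of (6) for a pair $(i,i+1)$ is nondecreasing in $e_i$, and it does not involve $e_{i+1}$. Hence (5) persists. For every $i\le j$, the new right endpoints satisfy
$$
Y_i\le Y_j=X_j+\varphi(m_1)\le L_k ,
$$
which gives (4) wherever $e_i$ changed.

*Case 2: $L_k<X_j+\varphi(m_1)$.* Lemma 3(b) gives $U_k=\Theta_t(L_k)<Y_j-\varphi(m_2)$. For every $i\ge j$, replace $s_i$ by $\max\{s_i,k\}$, keep $e_i$ and $Y_i$, and shorten the interval accordingly. We have $k\le e_j\le e_i$. By convexity, the right side of (7) for a pair $(i,i+1)$ is nonincreasing in $s_{i+1}$, and it does not involve $s_i$. Hence (5) persists. For every $i\ge j$, the new left endpoints satisfy
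$$
X_i\ge X_j=Y_j-\varphi(m_2)>U_k ,
$$
which gives (4) wherever $s_i$ changed.

In both cases intervals only shrink, so (3) persists. The vehicles recompute their decision times and speeds, and continue.

Each update decreases $\sum_j(e_j-s_j)$, so there are at most $MN$ updates. Afterwards $s_j=e_j$ and $T_j=X_j$ for all $j$. Then (6) gives $T_{j+1}\ge T_j+p$, and (4) places $T_j$ outside every threat. Thus (1) holds, and Lemma 1(a) excludes collisions. ∎

Problem 3 is solved by dynamic programming. Let $Z_j(s,e)$ be the least value of $X_j$ over all contingent schedules for vehicles $1,\dots,j$ with $(s_j,e_j)=(s,e)$, or $\infty$ if there is none.

> **Algorithm 1: Solution of Problem 3**
>
> 1. Sort the vehicles and tabulate $\varphi(0),\dots,\varphi(N)$.
> 2. For $j=1,\dots,M$ and each $0\le s\le e\le N$ with $\varphi(e-s)<\infty$, compute
> $$
> Z=\max\Big\{R_j,\;U_s,\;p+\min_{e'\le e}\big[H_{j-1}(s,e')-\varphi(e'-s)\big]\Big\},
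> $$
> where $H_{j-1}(s,e')=\min_{s'\le\min\{s,e'\}}\big[Z_{j-1}(s',e')+\varphi(e'-s')\big]$. Omit the third term when $j=1$. Set $Z_j(s,e)=Z$ if $Z+\varphi(e-s)\le\min\{D_j,L_{e+1}\}$. All other entries are $\infty$.
> 3. If some $Z_M(s,e)$ is finite, return *yes* and a schedule found by backtracking. Otherwise return *no*.

The algorithm is correct because, for fixed indices, decreasing $X_j$ only relaxes the constraint on vehicle $j+1$. Both minima are running minima over one index. For $M,N\ge1$, the cost after sorting is therefore $O(MN^2)$ arithmetic operations. For rational data, all numbers have polynomial bit length.

### 4.2 Traps

We now describe what the uncontrolled vehicles can force.

**Definition 2.** A sequence of open intervals $(L_k,U_k)$, $s<k\le e$, not necessarily ordered, *seals* a nonempty interval $[X,Y]$ if
$$
Y'_k-X'_i<\varphi(k-i-1)\qquad\text{for all } s\le i<k\le e+1. \tag{8}
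$$
Here $X'_s=X$ and $Y'_{e+1}=Y$, while $X'_k=\max\{X,U_k\}$ and $Y'_k=\min\{Y,L_k\}$ for $s<k\le e$.

Sealing is preserved when $[X,Y]$ shrinks or a member of the sequence grows. Since (8) consists of finitely many strict inequalities, it is also preserved under small changes of $X$, $Y$ and $\varphi$. The next lemma shows that, inside a controlled window, it survives the shrinking of threats that the dynamics impose.

**Lemma 4.** *Let a sequence seal $[X,Y]$, where $Y\le\Psi_t(X)$. Let $\Theta\ge\Theta_t$ be a continuous increasing bijection of $\mathbb R$. Any member with $U_k\ge\Theta(L_k)$ can be replaced by a subinterval of the form $(L',\Theta(L'))$ so that the sequence still seals $[X,Y]$.*

**Lemma 5.** *Suppose that the initial threats of a group of uncontrolled vehicles, in some order, seal $[X,Y]$. Fix $j$. The group has a sampled strategy under which a collision involving one of its members occurs whenever the $j$-th smallest controlled entry time lies in $[X,Y]$.*

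### 4.3 Exact verification

**Theorem 2.** *In the kinematic model with $M=1$, a state is safe if and only if it has a contingent schedule. If it has none, the uncontrolled vehicles force a collision.*

*Proof.* If the $N$ threats seal $[R_1,D_1]$, Lemma 5 forces a collision. Otherwise (8) fails for some $i<k$. Then $s_1=i$, $e_1=k-1$ and $X_1=\max\{R_1,U_i\}$ define a contingent schedule, and Theorem 1 applies. ∎

For any number of controlled vehicles, we can determine exactly what $N$ uncontrolled vehicles cost in the worst case.

**Theorem 3.** *In the kinematic model, let $\sigma<\rho$ and fix negative initial positions for the $M$ controlled vehicles. The state is safe for every placement of $N$ uncontrolled vehicles if and only if*
$$
D_j-R_i\ge(j-i)\,p+\varphi(N)\qquad\text{for all }1\le i\le j\le M. \tag{9}
$$

*Proof.* Suppose (9) holds. Take $s_j=0$, $e_j=N$ and $X_j=\max_{i\le j}[R_i+(j-i)p]$. This is a contingent schedule for every placement, so Theorem 1 applies.

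Suppose (9) fails for $(i,j)$. Put $X=R_i>0$ and $Y=\min\{D_i,\,D_j-(j-i)p\}$, so that $Y-X<\varphi(N)$. Label the controlled entry times so that $T_1\le\dots\le T_M$. By Lemma 1(c), $T_k\in[R_k,D_k]$ for each $k$. If the controlled vehicles do not collide with each other, then $T_i\le T_j-(j-i)p$, and hence $T_i\in[X,Y]$. If $Y<X$, a collision is therefore unavoidable.

If $Y\ge X$, take $N$ copies of an interval $(-p,U)$ with $U>\max\{Y,q\}$. They seal $[X,Y]$, because the left side of (8) is negative except for the outermost pair, where it is $Y-X$. Apply Lemma 4 to each copy, with $t=0$ and $\Theta=\Theta_0$. Each resulting interval $(L',\Theta_0(L'))$ has $L'\ge-p$, so it is the initial threat of a vehicle at position $-\bar b(L'+p)$. For this placement, Lemma 5 forces a collision. ∎

With $N=0$, condition (9) is the feasibility condition for the controlled vehicles alone. The uncontrolled vehicles thus add one reserve $\varphi(N)$, which all controlled vehicles share.

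## 5 Approximate solutions

### 5.1 Efficient verification

We now consider an arbitrary state with arbitrary $M$ and $N$. The uncontrolled vehicles can split into groups and set successive traps, each delaying the controlled vehicles further. The next lemma records the delays that they can force.

**Lemma 6.** *If the uncontrolled vehicles cannot force a collision, there are numbers $E_j(s)$, for $1\le j\le M$ and $0\le s\le N$, such that:*

(a) *$R_j\le E_j(0)\le E_j(1)\le\dots\le E_j(N)\le D_j$;*

(b) *$E_{j+1}(s)\ge E_j(s)+p$;*

(c) *for $r<s$, the threats $r+1,\dots,s$ do not seal $[E_j(r),E_j(s)]$.*

Define the inflation factor
$$
K=\begin{cases}
1&\text{if } M=1,\ N\le1,\text{ or }\sigma\ge\rho,\\[2pt]
\min\{w_N/w_1,\ \Gamma(\Gamma-1)\}&\text{otherwise.}
\end{cases} \tag{10}
$$
It does not depend on $\ell$ or on the positions. In the second case it is at most $\Gamma(\Gamma-1)$, which depends only on $\rho$ and $\sigma$.

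**Theorem 4.** *In the kinematic model, if a state has no contingent schedule, the uncontrolled vehicles force a visit to $B(0,K\ell)$.*

*Proof.* Theorem 2 covers $M=1$. Otherwise, assume that a visit to $B(0,K\ell)$ cannot be forced. We construct a contingent schedule for the interval $(0,\ell)$.

*Step 1: forced delays.* Apply Lemma 6 with the interval $(0,K\ell)$, to the vehicles that were not discarded for $(0,\ell)$. Inflation leaves windows unchanged, multiplies $p$ and $\varphi$ by $K$, and enlarges threats. We obtain numbers $E_j(s)$ satisfying (a) and (b) of that lemma, and also:

(c′) for $r<s$, the original threats $r+1,\dots,s$ do not seal $[E_j(r),E_j(s)]$, even when $\varphi$ is replaced by $K\varphi$ in (8).

Take $\kappa=1$ if $\sigma\ge\rho$, $N\le1$ or $K=w_N/w_1$, and take $\kappa=2$ otherwise. Put $\chi(d)=\varphi(\kappa d)$ for $d\in\mathbb Z$. When $\sigma<\rho$, Lemma 2(a) for $\kappa=1$ and Lemma 2(c) for $\kappa=2$ give, for $d\geq 0$,
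$$
\chi(d)\le K\varphi(d), \tag{11}
$$
$$
\chi(\kappa d+1)-\chi(d)\le K\varphi\big((\kappa-1)d+1\big)\qquad\text{if }\kappa d+1\le N. \tag{12}
$$
When $\sigma\ge\rho$, (11) is trivial. In that case (12) will be needed only for $d=0$, where its right side is infinite.

*Step 2: right endpoints.* Define
$$
G_j(e)=\min_{0\le s\le e}\big[E_j(s)+\chi(e-s)\big].
$$
Let $e_j$ be the least $e$ with $G_j(e)\le L_{e+1}$, which exists because $L_{N+1}=\infty$. Put $Y_j=G_j(e_j)$. Then $Y_j\le L_{e_j+1}$ and $Y_j\le E_j(e_j)\le D_j$. Since $G_{j-1}\le G_j$, we have $e_{j-1}\le e_j$.

Fix $j$. Let $s^*$ be the smallest minimizer in $G_j(e_j)$, and put $d=e_j-s^*$ and $s'=e_j-\kappa d$. The integer $s'$ may be negative. By construction,
$$
E_j(s^*)=Y_j-\varphi(e_j-s'). \tag{13}
$$

*Step 3: we claim that $U_{s'}\le E_j(s^*)$.* Suppose not. Then $s'\ge1$. Put $r=s'-1$, so that $0\le r<s^*$. We check (8), with $K\varphi$, for the threats $r+1,\dots,s^*$ and the interval $[E_j(r),E_j(s^*)]$.

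- If $i>r$, then $X'_i\ge U_{s'}>E_j(s^*)$, and the left side of (8) is negative.
- If $i=r$ and $k\le s^*$, then $k-1<e_j$. Minimality of $e_j$ and (11) give
$$
L_k<G_j(k-1)\le E_j(r)+\chi(k-1-r)\le E_j(r)+K\varphi(k-1-r).
$$
- If $i=r$ and $k=s^*+1$, note that $e_j-r=\kappa d+1\le N$ and $s^*-r=(\kappa-1)d+1$. Since $s^*$ is the smallest minimizer, (12) gives
$$
E_j(s^*)-E_j(r)<\chi(\kappa d+1)-\chi(d)\le K\varphi(s^*-r).
$$

This contradicts (c′) and proves the claim.

*Step 4: coupling consecutive vehicles.* Let $j\ge2$. We have
$$
Y_{j-1}\le E_{j-1}(s^*)+\chi(e_{j-1}-s^*).
$$
For $s^*\le e_{j-1}$ this is the definition of $G_{j-1}$. For $s^*>e_{j-1}$ it follows from $Y_{j-1}\le E_{j-1}(e_{j-1})\le E_{j-1}(s^*)$. Moreover,
$$
(e_{j-1}-s')-\kappa(e_{j-1}-s^*)=(\kappa-1)(e_j-e_{j-1})\ge0,
$$
so $\chi(e_{j-1}-s^*)\le\varphi(e_{j-1}-s')$. Combining these facts with Lemma 6(b) and (13) gives
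$$
Y_j-Y_{j-1}\ge p+\varphi(e_j-s')-\varphi(e_{j-1}-s'). \tag{14}
$$

*Step 5: left endpoints.* Set $s_0=0$ and define successively
$$
s_j=\max\{s',s_{j-1}\},\qquad X_j=Y_j-\varphi(e_j-s_j),
$$
where $s'$ is the index found for $j$ in Step 2. Then $0\le s_j\le e_j$, and $(s_j)$ is nondecreasing.

If $\sigma\ge\rho$, then $d=0$ and $s_j=s'=e_j$. If $\sigma<\rho$, convexity shows that the right side of (14) does not increase when $s'$ is raised to $s_j$. In either case (7) holds, and hence so do (5) and (6).

By (13) and Step 3, $X_j\ge E_j(s^*)\ge\max\{R_j,U_{s'}\}$. For $j\ge2$, induction and (6) also give $U_{s_{j-1}}\le X_{j-1}\le X_j$. Therefore $U_{s_j}\le X_j$. Conditions (3)–(5) all hold. ∎

Theorems 1 and 4 place the set accepted by Algorithm 1 between two maximal robust controlled invariant sets:
$$
\{\text{states safe for }(0,K\ell)\}\ \subseteq\ \{\text{states with a contingent schedule}\}\ \subseteq\ \{\text{states safe for }(0,\ell)\}.
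$$
When $K=1$, Algorithm 1 solves Problem 2 exactly. We can also say precisely when the open-loop test is adequate.

**Corollary 1.** *Consider the kinematic model.*

(a) *If $\sigma\ge\rho$, every safe state is open-loop safe, for all $M$ and $N$.*

(b) *If $\sigma<\rho$, let $M=1$ and $N=\lceil\log\rho/\log\sigma\rceil$. For every $C\ge1$, there is a state that is safe for $(0,C\ell)$ but is not open-loop safe for $(0,\ell)$.*

*Proof.* (a) By Theorem 4, a safe state has a contingent schedule. Since $\varphi(1)=\infty$, this schedule has $s_j=e_j$ for all $j$. The strategy in Theorem 1 then makes no observations.

(b) Give the controlled vehicle the window $[R,\rho R]$, and give uncontrolled vehicle $\gamma$ the window $[\sigma^{\gamma-1}R,\sigma^\gamma R]$. The threats cover $[R,\rho R]$. Every fixed controlled trajectory therefore collides with some uncontrolled trajectory. If $(\rho-1)R\ge C\varphi(N)$, Theorem 3 applied to $(0,C\ell)$ shows that the state is safe for that interval. ∎

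### 5.2 Efficient supervisor

We return to the dynamic model. Define
$$
V=\max_i\,(v_{i,\max}-v_{i,\min}+d_{y,i,\max}-d_{y,i,\min}),\qquad \varepsilon=\delta+V(\tau+t_a).
$$
The supervisor keeps a kinematic *copy* of each vehicle, with the speed ranges of Assumption 2. The copies play the game of Section 4 on the interval $(-\varepsilon,\ell+\varepsilon)$.

> **Algorithm 2: Supervisor at time $k\tau$**
>
> 1. Run Algorithm 1 on the measured positions, with conflict interval $(-\varepsilon,\ell+\varepsilon)$.
> 2. If the answer is *yes*, reset every copy to the measured position of its vehicle, store the schedule, and allow the drivers' inputs for this period.
> 3. If the answer is *no*, keep the existing copies and override for this period. Apply $u_{j,\max}$ to controlled vehicle $j$ if its measured position is at most that of its copy, and apply $u_{j,\min}$ otherwise.
> 4. During the period, move each uncontrolled copy at speed $\bar b$ if it is at or behind the measured position, and at speed $\bar a$ otherwise. Move the controlled copies by the strategy of Theorem 1, updating the stored schedule. Controlled copies discarded in step 1 move at speed $b$.

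**Lemma 7.** *Suppose a vehicle and its copy are within distance $\delta$ at a sampling instant. They remain within distance $\varepsilon$ for as long as one of the following rules is used at all later sampling instants.*

(a) *The vehicle is controlled and follows step 3.*

(b) *The vehicle is uncontrolled and its copy follows step 4.*

(c) *The vehicle is uncontrolled and follows the rule of step 3, with $d_{y,\gamma,\max}$ accompanying $u_{\gamma,\max}$ and $d_{y,\gamma,\min}$ accompanying $u_{\gamma,\min}$.*

*In each case, the other member of the pair may follow any admissible trajectory.*

**Theorem 5.** *Let Assumptions 1–3 hold, let $K$ be given by (10), and suppose that step 1 answers yes at time 0. Then Algorithm 2 has the following properties.*

(a) *It is non-blocking, and each step takes a number of operations polynomial in $M$ and $N$.*

(b) *It prevents all visits to $B(0,\ell)$, for all drivers' inputs, disturbances and measurement errors.*

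(c) *If it overrides at time $k\tau$, then from no state compatible with that measurement can a sampled-data controller guarantee avoidance of*
$$
\hat B=B\big(-2\varepsilon,\;K(\ell+2\varepsilon)\big).
$$

*Proof.* (a) Copies and a schedule exist from time 0 onward. The strategy of Theorem 1 is defined against every motion of the uncontrolled copies, so steps 3 and 4 are always defined. A period requires one run of Algorithm 1 and at most $MN$ schedule updates.

(b) Consider a time $t$ and the last reset at or before $t$. At that reset, each copy was within $\delta$ of its vehicle. Every later step up to $t$ was an override. By Lemma 7(a) and (b), each copy is within $\varepsilon$ of its vehicle at time $t$. A visit to $B(0,\ell)$ would thus put the copies in $B(-\varepsilon,\ell+\varepsilon)$, contrary to Theorem 1.

(c) Start a new kinematic game from the measured positions. It has no contingent schedule for $(-\varepsilon,\ell+\varepsilon)$. By Theorem 4, its uncontrolled vehicles have a sampled strategy forcing a visit to
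$$
B\big(-\varepsilon,\;-\varepsilon+K(\ell+2\varepsilon)\big).
$$
Discarding vehicles that have already left cannot increase $K$.

Fix a compatible true state and a sampled-data controller, and hold each $d_{v,i}$ at an admissible constant. For controlled vehicle $j$, choose $d_{y,j}=g_j(v_j)$, where $g_j$ is affine with
$$
g_j(v_{j,\min})=d_{y,j,\max},\qquad g_j(v_{j,\max})=d_{y,j,\min}.
$$
Then $\dot y_j\in[a,b]$ whatever the controller does. Translating each controlled trajectory by at most $\delta$ gives an admissible kinematic trajectory starting at the measured position.

Let the kinematic uncontrolled vehicles play their forcing strategy against these translated trajectories. Let the real uncontrolled vehicles track them by the rule of Lemma 7(c). These choices define a play, period by period, because the controller is sampled and $d_{y,j}$ does not affect $v_j$. Every real vehicle stays within $\varepsilon$ of its kinematic counterpart. The forced visit therefore puts the real system in $\hat B$. ∎

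Algorithm 2 thus solves Problem 1. Its guarantee has the form of the one for the efficient supervisor of Ahn et al. (2016), with feedback controllers in place of open-loop signals.

## 6 Example

Consider the kinematic model with $\ell=5$ m, $[a,b]=[1.39,13.9]$ m/s and $[\bar a,\bar b]=[6.95,13.9]$ m/s. Then $\rho=10$, $\sigma=2$ and $\lambda=9/8$, and $\varphi(N)$ grows approximately as $N^{1.51}$.

The table lists values computed from (2). Its last row is the least distance from the intersection at which one controlled vehicle is safe against every placement of $N$ uncontrolled vehicles.

| $N$ | 1 | 2 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $\varphi(N)$ (s) | 1.62 | 3.44 | 7.79 | 13.30 | 28.02 |
| Distance (m) | 2.50 | 5.31 | 12.04 | 20.55 | 43.27 |

By Theorem 3, each additional controlled vehicle at the same distance adds $5/9$ m. Ten controlled vehicles at 48.3 m are therefore safe against any ten uncontrolled vehicles. In contrast, four suitably placed uncontrolled vehicles make the open-loop test reject a single controlled vehicle at any distance. For $N=10$, the factor in (10) is at most $2.54$, for every $M$.

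## 7 Conclusions

For one conflict area and one speed range per class, feedback verification with many vehicles on both sides reduces, within a bounded inflation, to a polynomial-time scheduling problem. In the kinematic model the reduction is exact in three cases. It identifies when open-loop scheduling loses nothing, and it gives the exact worst-case cost of uncontrolled traffic. The resulting supervisor tolerates second-order dynamics, disturbances and noise.

Several limitations remain. For a given state with $M,N\ge2$ and $\sigma<\rho$, we prove an approximation rather than an exact characterization, and the bound $\Gamma(\Gamma-1)$ grows without limit as $\sigma$ approaches $\rho$ from below. The margin $\varepsilon$ is not optimized. With realistic acceleration limits it can be much larger than $\ell$, so the content of Theorem 5 is that the inflation does not grow with the number of vehicles or their distances. Vehicle-dependent speed ranges, several conflict areas and rear-end collisions are not covered.

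## Appendix: Proofs of the lemmas

**Proof of Lemma 1.** (a) At positive times, a controlled vehicle occupies the intersection at least during $(T,T+p)$, and exactly then if it crosses at speed $b$. An uncontrolled vehicle occupies it at most during $(S,S+q)$, and exactly then if it crosses at speed $\bar a$. Condition (1) says that the relevant pairs of intervals are disjoint. All right endpoints are positive, because vehicles that have left were discarded. Any overlap therefore contains positive times.

(b) Windows are nested by definition. As a constant speed decreases from its maximum to its minimum, the window at time $t'$ varies continuously. It starts with the same left endpoint as the window at time $t$ and ends with the same right endpoint. Both endpoints increase together, so every subinterval of the stated form is attained. The same argument applies to threats.

(c) If every position in a class increases over a time interval by an amount between two given bounds, so does the $k$-th largest. Thus this position obeys the same speed bounds. It reaches 0 when the $k$-th vehicle enters, and nominal entry times are ordered in the same way. A more advanced trajectory has no later earliest or latest entry time, which gives the ordering of endpoints. ∎

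**Proof of Lemma 2.** Consider the infinite binary tree whose root has weight $c=\lambda(\sigma p+q)$. A left child has $\lambda\sigma$ times the weight of its parent, and a right child has $\lambda$ times that weight. By (2) and induction, $\varphi(m)$ is the least total weight of a subtree with $m$ nodes containing the root. Weights increase strictly along edges, so the $m$ lightest nodes form such a subtree. Hence $w_m$ is the $m$-th smallest weight, which proves (a).

The $m$ lightest nodes have $m+1$ children outside their subtree. Each of these has weight in $[w_m,\lambda\sigma w_m]$. By the definition of $\theta$, replacing a node by its two children preserves the sum of $(\text{weight}/c)^{-\theta}$. This sum over the $m+1$ children is therefore 1. It follows that
$$
(m+1)(\lambda\sigma w_m/c)^{-\theta}\le1\le(m+1)(w_m/c)^{-\theta},
$$
which is (b), since $c=w_1$.

For (c), let $m\ge1$ and use the split $(m-1,m)$ in (2). Since $\varphi(m-1)\le\varphi(m)-c$,
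$$
\varphi(2m)\le\lambda\sigma(\varphi(m)-c)+\lambda\varphi(m)+c\le\Gamma\varphi(m).
$$
The case $m=0$ is trivial. Finally, using $\Gamma>2$ and (a),
$$
\begin{aligned}
\varphi(4m+2)-\varphi(2m)&\le(\Gamma-1)\varphi(2m+1)+w_{2m+1}\\
&\le(\Gamma-1)\varphi(2m+2)\le\Gamma(\Gamma-1)\varphi(m+1).\qquad\blacksquare
\end{aligned}
$$

**Proof of Lemma 3.** If $\sigma\ge\rho$, then $m_1=m_2=0$, and (a) follows from $Y\le\Psi_t(X)<\Theta_t(X)$. Part (b) does not arise.

Let $\sigma<\rho$. If $Y\le X$, part (a) follows from $\Theta_t(L)>L$. Otherwise $X>t$ and $X-t\ge(Y-X)/(\rho-1)$. Therefore
$$
\begin{aligned}
\Theta_t(X+\varphi(m_1))-Y+\varphi(m_2)
&=\sigma\varphi(m_1)+\varphi(m_2)+\sigma p+q+(\sigma-1)(X-t)-(Y-X)\\
&\ge\sigma\varphi(m_1)+\varphi(m_2)+\sigma p+q-(Y-X)/\lambda\\
&\ge\big(\varphi(m)-(Y-X)\big)/\lambda .
\end{aligned}
$$
The last expression is positive in (a). In (b), both inequalities are equalities and the last expression is zero. ∎

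**Proof of Lemma 4.** The inequalities in (8) that involve $L_k$ are
$$
\min\{Y,L_k\}<A_i:=X'_i+\varphi(k-i-1),\qquad i<k.
$$
Those with $A_i>Y$ hold for every value of $L_k$. Let $A$ be the least of the remaining $A_i$, or $\infty$ if there are none. These inequalities then say exactly that $L_k<A$.

The inequalities that involve $U_k$ are
$$
\max\{X,U_k\}>C_n:=Y'_n-\varphi(n-k-1),\qquad n>k.
$$
Those with $C_n<X$ always hold. Let $C$ be the greatest of the remaining $C_n$, or $-\infty$ if there are none. These inequalities say exactly that $U_k>C$.

We claim that $C<\Theta(A)$. This is clear if either number is infinite. Otherwise let $A=A_i$ and $C=C_n$. We have $Y'_n-X'_i<\varphi(n-i-1)$ by (8), and
$$
Y'_n\le Y\le\Psi_t(X)\le\Psi_t(X'_i).
$$
Lemma 3(a), with $m_1=k-i-1$ and $m_2=n-k-1$, gives $C<\Theta_t(A)\le\Theta(A)$.

Thus $(\Theta^{-1}(C),A)$ is nonempty, and $[L_k,\Theta^{-1}(U_k)]$ is nonempty by hypothesis. These intervals intersect, because $L_k<A$ and $C<U_k$. Any $L'$ in their intersection has the required properties. ∎

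**Proof of Lemma 5.** Let $\tilde\varphi$ and $\tilde\Theta_t$ be the functions associated with the length $(1-\eta)\ell$. For small $\eta>0$, the given threats seal $[X,Y]$ with $\tilde\varphi$ in place of $\varphi$. Choose the period $h$ so that $(\sigma-1)h\le\eta(p+q)$. Then
$$
\tilde\Theta_t\le\Theta_t-\eta(p+q)\le\Theta_{t+h}\le\Theta_t .
$$

Follow the $j$-th largest controlled position, whose entry time $T$ is the $j$-th smallest. Let $I_r$ be the intersection of $[X,Y]$ with its window at time $rh$. As long as $I_r$ is nonempty, we maintain the property that the threats at time $rh$ seal $I_r$ with respect to $\tilde\varphi$. This holds for $r=0$.

At time $t=rh$, the interval $I_r=[X_r,Y_r]$ lies in a controlled window, so $Y_r\le\Psi_t(X_r)$. Apply Lemma 4, for the length $(1-\eta)\ell$ and with $\Theta=\Theta_{t+h}$, to each threat in turn. By Lemma 1(b), the group can attain the resulting threats at time $t+h$. They seal $I_r$, and hence also $I_{r+1}\subseteq I_r$. If $I_r$ becomes empty, then $T\notin[X,Y]$ and nothing more is required.

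Suppose $T\in[X,Y]$. Eventually all vehicles have entered, $I_r=\{T\}$, and the threats are $(S_\gamma-p,S_\gamma+q)$. In the notation of Definition 2, let $i\in\{s,\dots,e\}$ be the largest index with $i=s$ or $U_i\le T$. Then $X'_i=T$, and (8) for the pair $(i,i+1)$ gives $Y'_{i+1}<T$. Thus $i+1\le e$ and $L_{i+1}<T<U_{i+1}$. By Lemma 1(a), this member of the group is involved in a collision. ∎

**Proof of Lemma 6.** Label the controlled entry times so that $T_1\le\dots\le T_M$. Call a number $\xi$ *$(j,s)$-forced* if uncontrolled vehicles $1,\dots,s$ have a sampled strategy under which every play has $T_j\ge\xi$ or has a collision involving no other uncontrolled vehicle. Let $E_j(s)$ be the supremum of the $(j,s)$-forced numbers.

By Lemma 1(c), $T_j\in[R_j,D_j]$ in every play. Thus $R_j$ is forced. No $\xi>D_j$ is forced, since otherwise a collision could be forced. Monotonicity in $s$ is immediate, and (a) follows.

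If $\xi$ is $(j,s)$-forced, then $\xi+p$ is $(j+1,s)$-forced by Lemma 1(a). This gives (b).

For (c), suppose that the threats $r+1,\dots,s$ seal $[E_j(r),E_j(s)]$. Then they seal $[E_j(r)-\eta,\,E_j(s)+\eta]$ for some $\eta>0$. Let vehicles $1,\dots,r$ force $E_j(r)-\eta$, and let vehicles $r+1,\dots,s$ use the strategy of Lemma 5 for the enlarged interval. The two groups are disjoint, so their strategies can be combined. Every play then has a collision of the permitted kind or has $T_j>E_j(s)+\eta$. This contradicts the definition of $E_j(s)$. ∎

**Proof of Lemma 7.** Call the member of the pair that obeys the rule the *follower*. Suppose that at time $t$ it lags by more than $\delta$. Let $t_1<t$ be the last time at which the lag was at most $\delta$.

At every sampling instant in $(t_1,t]$, the measurement shows that the follower is behind. From time $t_1+\tau$ at the latest, it therefore uses its maximum input. By Assumptions 1 and 2, from time $t_1+\tau+t_a$ until $t$ its position increases at rate at least $b$ in case (a), and at rate $\bar b$ in cases (b) and (c). The other member cannot move faster, so the lag does not grow during that time.

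Before $t_1+\tau+t_a$, the lag grows at rate at most $V$. Hence it is at most $\delta+V(\tau+t_a)=\varepsilon$ at time $t$. The argument for a lead is the same, with minimum inputs and the speeds $a$ and $\bar a$. ∎
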